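\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\CA}{\mathcal A}
\newcommand{\CC}{\mathcal C}
\newcommand{\CF}{\mathcal F}
\newcommand{\CG}{\mathcal G}

\title{Saddle points of degenerate stochastic differential games of mixed type:
existence under convexity, and the need for a non-separable probability space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider zero sum games in which each player both controls and stops a
possibly degenerate diffusion, with bounded Lipschitz data and ordered stopping
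payoffs. We construct one filtered probability space on which every such game
that satisfies Isaacs' condition and convexity conditions of Filippov type has an
exact saddle point in non-anticipating strategies. When the diffusion
coefficient is controlled, the state equation is understood in the weak sense.
For compact action sets and a uniformly $C^2$ diffusion matrix, a suitable
relaxation of the controls always meets these conditions. We then give a smooth
game in $\R^4$, satisfying the same conditions, that has no saddle point on any
stochastic basis with separable $L^2$ and in which no Borel behaviour strategy of
the minimizer is optimal.
\end{abstract}

\section{Introduction and preliminaries}

This paper is about exact saddle points in zero sum stochastic differential games
of mixed type, in which each player chooses a control and a stopping time. For an
uncontrolled and non-degenerate diffusion matrix, saddle points were obtained by
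Bensoussan and Friedman \cite{BF} from Sobolev solutions of variational
inequalities, and by Hamad\`ene \cite{Ha} from backward equations. Ghosh and
Mallikarjuna Rao \cite{GR} set out to remove non-degeneracy from this theory.
They solved the variational inequalities in the viscosity sense, found a saddle
point when the players only stop, and conjectured that their solutions are the
values of the mixed game. For degenerate games, values and $\varepsilon$-optimal
strategies have been studied extensively; see \cite{FS,Sw,Si}, and \cite{BL,BY}
for payoffs with two barriers. The results on exact optimality that we know of
concern a single controller \cite{ENJ}, a controller facing a stopper \cite{NZ},
deterministic games \cite{CP}, or games whose value is assumed to be regular
\cite{PTZ}.

We treat the case in which both players control the drift, the diffusion and the
stopping, with no ellipticity and no regularity assumption on the value. Theorem
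\ref{main} shows that, on one fixed stochastic basis, a player whose set of local
characteristics is closed and convex has an exactly optimal strategy. If this
holds for each player and for the two jointly, and Isaacs' condition holds, there
is a saddle point. The driving Brownian motion can be prescribed if the diffusion
coefficient is uncontrolled. Otherwise a strategy selects a weak solution.
Corollary \ref{relaxed} applies the theorem to a relaxed version of every game
considered in \cite{GR}.

The basis has non-separable $L^2$, and the strategies come from Zorn's lemma.
Theorem \ref{counter} shows that these features belong to the problem. In one
smooth convex game the minimizer has no optimal strategy on any separable basis.
In particular, the saddle point theorem of \cite{GR} does not extend to mixed
games in the Brownian filtration used there. In the same game no Borel rule that
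assigns a law to his response is optimal, even if he may randomize, remember the
past and observe his opponent's current action.

We now fix the setting. Let $U_1,U_2$ be complete separable metric spaces with
bounded metrics, and let $\lambda>0$. Let
\[
(b,\sigma,r):\R^d\times U_1\times U_2\to\R^d\times\R^{d\times d}\times\R,
\qquad \psi_1,\psi_2:\R^d\to\R .
\]
Put $a=\sigma\sigma^*$ and $f=(b,a,r)$. The following assumptions are in force
throughout.

\medskip\noindent
(A1) The functions $b,\sigma,r$ are bounded, Lipschitz in $x$ uniformly in the
actions, and uniformly continuous on $K\times U_1\times U_2$ for each compact
$K\subset\R^d$.

\medskip\noindent
(A2) The functions $\psi_1,\psi_2$ are bounded and Lipschitz, and
$\psi_2\le\psi_1$.

\medskip
A \emph{basis} is a filtered probability space $(\Omega,\CF,(\CF_t),P)$
satisfying the usual conditions, together with a $d$-dimensional
$(\CF_t)$-Brownian motion $W$. Let $\CA_i$ be the set of progressively measurable
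$U_i$-valued processes, identified when equal $dt\otimes dP$-a.e. A \emph{play}
is a triple $p=(u_1,u_2,B)$, where $u_i\in\CA_i$ and $B$ is a $d$-dimensional
$(\CF_t)$-Brownian motion. Given an initial point $x$, its state process is the
unique solution of
\begin{equation}\label{sde}
dX_t=b(X_t,u_1(t),u_2(t))\,dt+\sigma(X_t,u_1(t),u_2(t))\,dB_t,\qquad X_0=x .
\end{equation}
We write $r_t$ for $r(X_t,u_1(t),u_2(t))$, and likewise for the other
coefficients. If player 1 stops at the stopping time $\theta$ and player 2 at
$\tau$, then player 1 pays
\[
R(p,\theta,\tau)=E\Big[\int_0^{\theta\wedge\tau}e^{-\lambda t}r_t\,dt
+e^{-\lambda\theta}\psi_1(X_\theta)1_{\{\theta<\tau\}}
+e^{-\lambda\tau}\psi_2(X_\tau)1_{\{\tau\le\theta\}}\Big].
\]
Terms discounted over an infinite time are zero.

Two plays \emph{agree up to} a stopping time $\rho$ if their controls coincide
a.e.\ on $\{t\le\rho\}$ and their Brownian motions coincide on $[0,\rho]$. Their
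state processes then coincide on $[0,\rho]$.

\begin{definition}\label{strat}
A \emph{strategy} $\alpha$ of player 1 assigns to each $u\in\CA_2$ a play
$p^\alpha[u]$ with second control $u$, and a stopping time $\theta^\alpha[u]$. It
must be non-anticipating: if $u=u'$ a.e.\ on $\{t\le\rho\}$ for a stopping time
$\rho$, then $p^\alpha[u]$ and $p^\alpha[u']$ agree up to $\rho$, and
$\theta^\alpha[u]=\theta^\alpha[u']$ on the event that one of them is at most
$\rho$. The strategy is \emph{strong} if all its plays have $B=W$. Strategies
$\beta=(p^\beta,\tau^\beta)$ of player 2 are defined symmetrically.
\end{definition}

Strong strategies are the usual Elliott--Kalton strategies. A general strategy
also selects the driving Brownian motion, as in the weak formulation of
stochastic control. We shall see that this does not change the values
\[
V^-(x)=\inf_\alpha\sup_{u\in\CA_2,\ \tau}R(p^\alpha[u],\theta^\alpha[u],\tau),
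\qquad
V^+(x)=\sup_\beta\inf_{u\in\CA_1,\ \theta}R(p^\beta[u],\theta,\tau^\beta[u]).
\]

\begin{definition}
A strategy is \emph{optimal} at $x$ if it attains the outer infimum or supremum
above. A pair $(\alpha,\beta)$ of optimal strategies is a \emph{saddle point} at
$x$ if $V^-(x)=V^+(x)$ and the two strategies have a common play, that is, a play
$p^*=(u_1^*,u_2^*,B^*)$ with $p^\alpha[u_2^*]=p^\beta[u_1^*]=p^*$.
\end{definition}

At a saddle point, for all $u_1,u_2,\theta,\tau$,
\[
R(p^\alpha[u_2],\theta^\alpha[u_2],\tau)\le
R(p^*,\theta^\alpha[u_2^*],\tau^\beta[u_1^*])\le
R(p^\beta[u_1],\theta,\tau^\beta[u_1]).
\]

Define
\[
H^-(x,q,M)=\sup_{c\in U_2}\inf_{u\in U_1}
\big[\tfrac12{\rm tr}(a(x,u,c)M)+b(x,u,c)\cdot q+r(x,u,c)\big],
\]
and define $H^+$ by exchanging the supremum and the infimum. The variational
inequalities with bilateral constraints are
\begin{equation}\label{vi}
\max\big\{\min\{\lambda v-H^\pm(x,Dv,D^2v),\ v-\psi_2\},\ v-\psi_1\big\}=0
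\quad\text{in }\R^d .
\end{equation}
Even a deterministic control problem may have no optimal control without
convexity. We use the following conditions where indicated.

\medskip\noindent
(C1) The set $f(x,U_1,c)$ is closed and convex for all $x$ and all $c\in U_2$.

\medskip\noindent
(C2) The set $f(x,u,U_2)$ is closed and convex for all $x$ and all $u\in U_1$.

\medskip\noindent
(C3) The set $f(x,U_1,U_2)$ is closed and convex for all $x$, and $H^+=H^-$.

\medskip
Changing the sign of the payoff exchanges the players, apart from the rule for
ties. Our arguments hold whether a tie pays $\psi_1$ or $\psi_2$. We therefore
prove one-sided statements for player 1 only.

In \S2 we identify the values on an arbitrary basis. The special basis is built
in \S3 and the saddle points in \S4. The counterexample is in \S5, and \S6 lists
what remains open.

\section{Viscosity solutions}

As observed in \cite{GR}, \eqref{vi} is equivalent to the Isaacs equation of a
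game without stopping, in which each player has one more action that freezes the
state. The comparison principle for Isaacs equations with bounded Lipschitz
coefficients \cite{Is,CIL} therefore applies: a bounded upper semicontinuous
subsolution lies below every bounded lower semicontinuous supersolution. We
denote by $v^\pm$ the unique bounded continuous viscosity solutions of
\eqref{vi}. They satisfy $\psi_2\le v^\pm\le\psi_1$. Their existence and these
bounds also follow from the proof of the next lemma.

We need three approximations of $v^-$. Let $0<h\le1$, and let $BUC$ be the space
of bounded uniformly continuous functions on $\R^d$. For $\varphi\in BUC$ and a
play $p$ started at $x$, put
\[
J_h(x,p,\varphi)=E\Big[\int_0^he^{-\lambda t}r_t\,dt+e^{-\lambda h}\varphi(X_h)\Big].
\]
For constant controls $u,c$ we write $J_h(x,u,c,\varphi)$. This function is
continuous in $(x,u,c)$. Set
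\begin{align*}
S^0_h\varphi(x)&=\sup_{c\in U_2}\ \inf_{u\in U_1}J_h(x,u,c,\varphi),\\
S^1_h\varphi(x)&=\inf_{m}\ \sup_{p:\ u_1(t)=m(u_2(t))}J_h(x,p,\varphi),\\
S^2_h\varphi(x)&=\sup_{c\in U_2}\ \inf_{p:\ u_2\equiv c}J_h(x,p,\varphi).
\end{align*}
Here $m$ ranges over the Borel maps $U_2\to U_1$, and $p$ over plays on all bases.

\begin{lemma}\label{scheme}
For $j=0,1,2$ the equation $w=\psi_1\wedge(\psi_2\vee S_h^jw)$ has a unique
solution $v_h^j\in BUC$, and $v_h^j\to v^-$ locally uniformly as $h\to0$.
\end{lemma}

\begin{proof}
Two solutions of \eqref{sde} driven by the same play satisfy
$E|X_t-X_t'|^2\le CE|X_0-X_0'|^2$ for $t\le1$. Hence there is a modulus
$\omega_\varphi$, independent of the play and the basis, such that $J_h$ changes
by at most $\omega_\varphi(\delta)$ when the initial point is moved by at most
$\delta$. This holds for $\CF_0$-measurable initial points too. Thus $S_h^j$ maps
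$BUC$ into itself. It is monotone, and
$S_h^j(\varphi+k)=S_h^j\varphi+e^{-\lambda h}k$ for constants $k$. The contraction
principle gives $v_h^j$, and $\psi_2\le v_h^j\le\psi_1$.

For $\varphi\in C_b^3$ let
$G(x,u,c)=\frac12{\rm tr}(aD^2\varphi)+b\cdot D\varphi+r-\lambda\varphi$. By
It\^o's formula,
\[
J_h(x,p,\varphi)=\varphi(x)+E\int_0^hG(x,u_1(t),u_2(t))\,dt+O(h^{3/2}),
\]
uniformly in $x$ and $p$. Choosing nearly minimizing actions from a countable
dense subset of $U_1$ shows that
$\inf_m\sup_cG(x,m(c),c)=\sup_c\inf_uG(x,u,c)$. So for each $j$,
\[
h^{-1}(\varphi-S_h^j\varphi)\to\lambda\varphi-H^-(x,D\varphi,D^2\varphi)
\quad\text{uniformly}.
\]
The equation for $v_h^j$ is equivalent to
$\max\{\min\{h^{-1}(w-S_h^jw),w-\psi_2\},w-\psi_1\}=0$. We have shown that this
scheme is monotone, stable and consistent. By the argument of Barles and
Souganidis \cite{BS}, the upper and lower relaxed limits of $v_h^j$ are a
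subsolution and a supersolution of \eqref{vi} with $H^-$. By comparison they
coincide, which proves the convergence.
\end{proof}

For $w=v_h^j$ we record that
\begin{equation}\label{sign}
S_h^jw\le w\ \text{ on }\{w<\psi_1\},\qquad S_h^jw\ge w\ \text{ on }\{w>\psi_2\}.
\end{equation}
Given $w$ and a play, we write
\begin{equation}\label{N}
N_k=e^{-\lambda kh}w(X_{kh})+\int_0^{kh}e^{-\lambda t}r_t\,dt ,
\end{equation}
and call the times $kh$, $k\ge0$, grid times.

\begin{theorem}\label{value}
Assume {\rm(A1)} and {\rm(A2)}. On every basis $V^-=v^-$ and $V^+=v^+$. The same
is true if only strong strategies are allowed.
\end{theorem}

\begin{proof}
We first show that no strategy $\alpha$ guarantees less than $v^-(x)$. Let
$w=v_h^2$. Partition $\R^d$ into cubes $Q$ of diameter $\delta$, where
$\omega_w(\delta)\le h^2$. In each cube take a point $x_Q$ and an action $c_Q$
that is $h^2$-optimal in the definition of $S_h^2w(x_Q)$.

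There is $u\in\CA_2$ such that, in the play $p^\alpha[u]$, we have $u=c_Q$ on
$(kh,(k+1)h]$ whenever $X_{kh}\in Q$. Indeed, once $u$ is defined up to $kh$,
non-anticipation determines $X_{kh}$, and this defines $u$ on the next interval.
In this play
\begin{equation}\label{step}
E[N_{k+1}-N_k\mid\CF_{kh}]\ge e^{-\lambda kh}\big[(S_h^2w-w)(X_{kh})-3h^2\big].
\end{equation}
To see this, take $A\in\CF_{kh}$ of positive probability with
$A\subset\{X_{kh}\in Q\}$. Under $P(\cdot\mid A)$, the play shifted by $kh$ is a
play with second control $c_Q$. Moving its initial point to $x_Q$ costs at most
$h^2$, and $S_h^2w$ varies by at most $h^2$ on $Q$. This gives \eqref{step}
integrated over $A$, which suffices.

Let $\tau$ be the first grid time with $w(X)=\psi_2(X)$. Let
$\theta=\theta^\alpha[u]$, and let $\theta'$ be $\theta$ rounded up to the grid.
By \eqref{sign} and \eqref{step},
$EN_{(\theta'\wedge\tau)/h}\ge w(x)-O(h)$. On $\{\tau\le\theta,\ \tau<\infty\}$ we
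have $w(X_\tau)=\psi_2(X_\tau)$. On $\{\theta<\tau\}$ we have $\theta'\le\tau$ and
$w(X_{\theta'})\le\psi_1(X_{\theta'})$. Since
$E[|X_{\theta'}-X_\theta|;\theta<\infty]=O(\sqrt h)$, it follows that
\[
R(p^\alpha[u],\theta,\tau)\ge v_h^2(x)-O(\sqrt h).
\]
Lemma \ref{scheme} gives $V^-\ge v^-$.

For the opposite bound let $w=v_h^1$. Partition $\R^d$ in the same way, and take
maps $m_Q$ that are $h^2$-optimal in $S_h^1w(x_Q)$. Let player 1 use $B=W$ and
$u_1(t)=m_Q(u_2(t))$ on $(kh,(k+1)h]$ when $X_{kh}\in Q$. Let him stop at the
first grid time $\theta$ with $w(X)=\psi_1(X)$. This is a strong strategy. The
conditioning argument now gives
\[
E[N_{k+1}-N_k\mid\CF_{kh}]\le e^{-\lambda kh}\big[(S_h^1w-w)(X_{kh})+3h^2\big].
\]
Given $\tau$, let $\tau'$ be $\tau$ rounded up to the grid. Then
$EN_{(\theta\wedge\tau')/h}\le w(x)+O(h)$. On $\{\theta<\tau\}$ we have
$w(X_\theta)=\psi_1(X_\theta)$. On $\{\tau\le\theta,\ \tau<\infty\}$ we have
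$\tau'\le\theta$ and $w(X_{\tau'})\ge\psi_2(X_{\tau'})$. Hence the payoff is at
most $v_h^1(x)+O(\sqrt h)$, uniformly in $u_2$ and $\tau$. Let $h\to0$.
\end{proof}

\begin{remark}
The lower bound used non-anticipation only for the play, and only at
deterministic times. So the theorem also holds under that weaker requirement,
which is the one imposed in \cite{GR}, and it confirms the conjecture made there.
We claim no novelty for the method, which follows \cite{FS,BS}; related results
are in \cite{BL,BY}. We need the statement on bases that are not Brownian.
\end{remark}

\section{A basis closed under weak limits}

Limits of nearly optimal plays ordinarily live on an extension of the basis. This
is harmless in a control problem. In a game, each extension gives the opponent
new controls, and these need answers in turn. We therefore construct a basis
that needs no further extension.

Let $\CC$ be the Polish space of continuous paths $[0,\infty)\to\R^\N$ starting at
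$0$, with the topology of locally uniform convergence. Finite dimensional paths
are padded with zeros. Call a sequence $(D^n)$ of real continuous adapted
processes an \emph{asymptotic supermartingale} if, for all $s<t$,
\[
\sup_nE\sup_{q\le t}|D^n_q|^2<\infty
\qquad\text{and}\qquad
E\big[(E[D^n_t-D^n_s\mid\CF_s])^+\big]\to0 .
\]

\begin{theorem}\label{closed}
There is a filtered probability space $\mathfrak B^*$, satisfying the usual
conditions and carrying a sequence of independent $(\CF_t)$-Brownian motions,
with the following property. Let $\zeta$ be a random element of a Polish space,
and let $(Y^n)$ be adapted $\CC$-valued random elements with tight laws. Then
there is an adapted $\CC$-valued $Y$ on the same space such that
\begin{enumerate}
\item[(i)] $(\zeta,Y^n)\to(\zeta,Y)$ in law along a subsequence;
\item[(ii)] if a coordinate of $(Y^n)$ is an asymptotic supermartingale, then the
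same coordinate of $Y$ is an $(\CF_t)$-supermartingale.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the compactness theorem for stable convergence \cite[Chapters 2 and 3]{HL}.
If the laws of the $Y^n$ are tight, there are a subsequence and a probability
kernel $K$ from $\Omega$ to $\CC$ such that
\begin{equation}\label{stable}
E[\xi\,\varphi(Y^n)]\to E[\xi\,K\varphi]
\end{equation}
for every bounded random variable $\xi$ and every $\varphi\in C_b(\CC)$.

\emph{Step 1: construction.} Let $\omega_1$ be the first uncountable ordinal. We
define increasing sets $\Lambda_\gamma$, $\gamma\le\omega_1$, and consistent
probabilities $P_\gamma$ on the product $\sigma$-fields of
$\CC^{\Lambda_\gamma}$. For a set $\Gamma$ of indices, let $\CG_t^\Gamma$ be
generated by the paths with index in $\Gamma$ up to time $t$, and let
$\CG^\Gamma=\CG^\Gamma_\infty$. Measurability with respect to these
$\sigma$-fields is understood modulo null sets.

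Let $\Lambda_0$ be a single point and $P_0$ the law of a sequence of independent
Brownian motions. Suppose $P_\gamma$ is given. Consider all sequences $(Y^n)$ of
$(\CG_t^{\Lambda_\gamma})$-adapted $\CC$-valued random elements on
$\CC^{\Lambda_\gamma}$ with tight laws. For each of them choose a subsequence and
a kernel as in \eqref{stable}, and create a new index $j$. Call the kernel $K_j$.
Adding these indices gives $\Lambda_{\gamma+1}$. Under $P_{\gamma+1}$, the new
paths are conditionally independent given the old ones, with conditional laws
$K_j$. At limit ordinals take the union of the index sets and apply Kolmogorov's
extension theorem.

Let $\Lambda=\Lambda_{\omega_1}$. The space $\mathfrak B^*$ is the completion of
$(\CC^\Lambda,P_{\omega_1})$, and $(\CF_t)$ is the usual augmentation of
$(\CG_t^\Lambda)$.

\emph{Step 2: later paths do not destroy supermartingales.} Let
$j\in\Lambda_{\gamma+1}\setminus\Lambda_\gamma$, and let $\varphi$ be a bounded
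Borel function of the path up to time $t$. Then
\begin{equation}\label{causal}
K_j\varphi\ \text{ is }\CG_t^{\Lambda_\gamma}\text{-measurable}.
\end{equation}
For continuous $\varphi$ this holds because $K_j\varphi$ is a weak $L^2$ limit of
such variables. The general case follows by a monotone class argument.

Let $\Gamma=\Lambda_\gamma\cup\{j\}$ with $j$ as above, or let $\gamma=0$ and
$\Gamma=\Lambda_0$. We claim that
\begin{equation}\label{immersion}
E[\xi\mid\CG^\Gamma]\ \text{ is }\CG_t^\Gamma\text{-measurable for every bounded }
\CG_t^\Lambda\text{-measurable }\xi .
\end{equation}
We prove this for $\CG_t^{\Gamma\cup\Lambda_\delta}$-measurable $\xi$ by induction
on $\delta\in[\gamma,\omega_1]$. The case $\delta=\gamma$ is trivial. By a
monotone class argument we may take $\xi$ to be a finite product of functions
$\varphi_i$ of single paths up to time $t$. This settles limit ordinals. To pass
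from $\delta$ to $\delta+1$, first condition on $\CG^{\Gamma\cup\Lambda_\delta}$.
Each factor with index $i\notin\Gamma\cup\Lambda_\delta$ is replaced by
$K_i\varphi_i$. By \eqref{causal} the result is
$\CG_t^{\Gamma\cup\Lambda_\delta}$-measurable, and the induction hypothesis
applies to it.

Now let $D$ be a continuous $(\CG_t^\Gamma)$-supermartingale with
$E\sup_{q\le t}|D_q|<\infty$ for all $t$. For $s<t$ and $A\in\CG_s^\Lambda$,
\eqref{immersion} gives
\[
E[1_A(D_t-D_s)]=E\big[P(A\mid\CG^\Gamma)(D_t-D_s)\big]\le0 .
\]
By continuity $D$ is an $(\CF_t)$-supermartingale. Taking $\Gamma=\Lambda_0$ and
using L\'evy's theorem, we see that the initial path consists of independent
$(\CF_t)$-Brownian motions.

\emph{Step 3: the limit property.} Let $\zeta$ and $(Y^n)$ be given. By
continuity, $Y^n_{\cdot\wedge t}$ is $\CG_t^\Lambda$-measurable. Each of the
variables $\zeta$ and $Y^n_{\cdot\wedge t}$, $t$ rational, involves only countably
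many indices. Hence, for some $\gamma<\omega_1$, $\zeta$ is
$\CG^{\Lambda_\gamma}$-measurable and all the $Y^n$ are
$(\CG_t^{\Lambda_\gamma})$-adapted. So a version of $(Y^n)$ was treated at stage
$\gamma$. Let $j$ be its index and $Y$ the path with that index. Then
\eqref{stable} gives (i).

Let $D^n$ be a coordinate as in (ii), and $D$ the same coordinate of $Y$. By
Fatou's lemma $E\sup_{q\le t}|D_q|^2<\infty$. Take $s<t$,
$A\in\CG_s^{\Lambda_\gamma}$, and a continuous function $0\le\varphi\le1$ of the
path up to time $s$. By \eqref{stable} and uniform integrability,
\[
E[1_A\varphi(Y)(D_t-D_s)]=\lim_nE[1_A\varphi(Y^n)(D^n_t-D^n_s)]\le0 .
\]
Sums of such test variables are dense in the non-negative
$\CG_s^{\Lambda_\gamma\cup\{j\}}$-measurable elements of $L^2$. So $D$ is a
supermartingale for that filtration, and Step 2 gives (ii).
\end{proof}

For a game in $\R^d$, we make $\mathfrak B^*$ a basis by taking the first $d$
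Brownian motions as $W$. The next $d$ form a Brownian motion $W'$.

\begin{remark}
The idea of a filtered space on which approximate solutions yield exact ones is
due to Keisler; see the saturated spaces of Hoover and Keisler \cite{HK} and the
rich spaces of Fajardo and Keisler \cite{FK}. Theorem \ref{closed} is an
elementary version suited to our purpose.
\end{remark}

\section{Application to stochastic games of mixed type}

In this section we work on $\mathfrak B^*$ and fix the initial point $x$. For a
play $p$ put
\[
Z^\pm_t=e^{-\lambda t}v^\pm(X_t)+\int_0^te^{-\lambda s}r_s\,ds,
\]
\[
\theta^*=\inf\{t\ge0:v^-(X_t)=\psi_1(X_t)\},\qquad
\tau^*=\inf\{t\ge0:v^+(X_t)=\psi_2(X_t)\}.
\]
The processes $Z^\pm$ are bounded and continuous.

\begin{definition}
A play is \emph{safe for player 1 up to $\rho$} if
$Z^-_{\cdot\wedge\rho\wedge\theta^*}$ is a supermartingale. It is \emph{safe for
player 1} if this holds with $\rho=\infty$. It is \emph{safe for player 2} if
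$Z^+_{\cdot\wedge\tau^*}$ is a submartingale.
\end{definition}

If $p$ is safe for player 1, then $v^-\ge\psi_2$ and optional sampling give
\begin{equation}\label{verify}
R(p,\theta^*,\tau)\le EZ^-_{\theta^*\wedge\tau}\le v^-(x)
\quad\text{for every stopping time }\tau .
\end{equation}
We must therefore give a safe answer to every control of player 2, and do so
without anticipation. We first continue a single play.

\begin{lemma}\label{extend}
Assume {\rm(C1)}. Let $p=(u_1,u_2,B)$ be safe for player 1 up to a stopping time
$\rho$. Then there is a play $\hat p=(\hat u_1,u_2,\hat B)$ that agrees with $p$
up to $\rho$ and is safe for player 1. If $\sigma$ does not depend on the action
of player 1 and $B=W$, one can take $\hat B=W$.
\end{lemma}

\begin{proof}
Write $v=v^-$ and $Z=Z^-$. Replacing $B_t$ by
$B_{t\wedge\rho}+W_t-W_{t\wedge\rho}$, we may suppose that $dB=dW$ after $\rho$.
Let $L^0(U_2)$ be the Polish space of measurable maps $[0,\infty)\to U_2$, with
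convergence in measure on bounded intervals.

\emph{Step 1: approximate continuations.} Choose $h_n\to0$ and $c^n\in\CA_2$ such
that $c^n$ is constant and $\CF_{kh_n}$-measurable on each $(kh_n,(k+1)h_n]$, and
$c^n\to u_2$ in probability in $L^0(U_2)$; see \cite[\S3.2]{Kr}. For given $n$
write $h=h_n$ and $w=v_h^0$. Using a countable dense subset of $U_1$, choose a
Borel map $m:\R^d\times U_2\to U_1$ with
\begin{equation}\label{selector}
J_h(y,m(y,c),c,w)\le\inf_uJ_h(y,u,c,w)+h^2\le S_h^0w(y)+h^2 .
\end{equation}
Let $\rho_n$ be $\rho$ rounded up to the grid. Define the play
$p^n=(u_1^n,u_2^n,B)$, with state process $X^n$, as follows. It agrees with $p$ up
to $\rho_n$. On each later grid interval $(kh,(k+1)h]$ it has $u_2^n=c^n$ and
$u_1^n=m(X^n_{kh},c^n)$. Then $u_2^n\to u_2$ in probability. The laws of the $X^n$
are tight, since the coefficients are bounded.

Let $\theta_n$ be the first grid time $kh\ge\rho_n$ with
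$w(X^n_{kh})=\psi_1(X^n_{kh})$. By tightness and Lemma \ref{scheme},
\begin{equation}\label{contact}
e^{-\lambda\theta_n}(\psi_1-v)(X^n_{\theta_n})\to0\quad\text{in probability}.
\end{equation}
Let $Z^n$ and $N^n$ be the processes $Z$ and \eqref{N} of the play $p^n$. Put
\[
D^n_t=Z^n_{t\wedge\theta_n}-Z^n_{t\wedge\rho},\qquad
G^n_k=N^n_{k\wedge(\theta_n/h)}-N^n_{k\wedge(\rho_n/h)} .
\]
The Markov property, \eqref{selector} and \eqref{sign} give
$E[G^n_{k+1}-G^n_k\mid\CF_{kh}]\le h^2$. For fixed $t$, the difference
$D^n_t-G^n_{\lceil t/h\rceil}$ is uniformly bounded. It tends to $0$ in
probability, again by tightness and Lemma \ref{scheme}. Hence $(D^n)$ is an
asymptotic supermartingale.

\emph{Step 2: passage to the limit.} Let $f^n_t,a^n_t,\sigma^n_t$ denote the
coefficients along $p^n$. Put
\[
I^n_t=\int_0^tf^n_s\,ds,\qquad L^n_t=\int_{t\wedge\rho}^t\sigma^n_s\,dW_s .
\]
Thus $L^n$ is the increment after $\rho$ of $X^n$ minus the $b$-component of
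$I^n$. The following processes are martingales:
\begin{equation}\label{mart}
L^n_t,\qquad L^n_t(L^n_t)^*-\int_{t\wedge\rho}^ta^n_s\,ds,\qquad L^n_t(W'_t)^* .
\end{equation}
If $\sigma$ does not depend on the action of player 1, add to this list the
martingale
\begin{equation}\label{mart2}
L^n_tW_t^*-\int_{t\wedge\rho}^t\sigma(X^n_s,u_2^n(s))\,ds .
\end{equation}
Let $Y^n$ consist of $X^n-x$, $I^n$, $t\wedge\theta_n$, $D^n$, and the entries of
the listed martingales with both signs. Let $\zeta=(X,I,u_2,\rho,W,W')$, where $X$
and $I=\int_0^\cdot f_s\,ds$ belong to $p$.

Every coordinate of $Y^n$ is a fixed continuous function of
$(\zeta,u_2^n,X^n,I^n,\theta_n)$, with $\theta_n$ regarded as a point of
$[0,\infty]$. In particular the laws of the $Y^n$ are tight. Apply Theorem
\ref{closed}. The paths $t\mapsto t\wedge\theta$, $\theta\in[0,\infty]$, form a
compact set homeomorphic to $[0,\infty]$. We therefore obtain adapted continuous
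processes $\hat X,\hat I$ and a stopping time $\theta$ such that, along a
subsequence,
\[
(\zeta,u_2^n,X^n,I^n,\theta_n)\to(\zeta,u_2,\hat X,\hat I,\theta)
\quad\text{in law}.
\]
The other coordinates of the limit $Y$ are the same continuous functions of the
right-hand side, because the graph of a continuous function is closed. Denote by
$\hat Z$ and $\hat L$ the processes formed from $\hat X,\hat I$ in the way $Z^n$
and $L^n$ are formed from $X^n,I^n$. Using also \eqref{contact}, we conclude:
\begin{enumerate}
\item[(a)] $\hat X=X$ and $\hat I=I$ on $[0,\rho]$, and $\hat I$ is Lipschitz;
\item[(b)] $\theta\ge\rho$, and $v(\hat X_\theta)=\psi_1(\hat X_\theta)$ on
$\{\theta<\infty\}$;
\item[(c)] $D_t=\hat Z_{t\wedge\theta}-\hat Z_{t\wedge\rho}$ is a supermartingale;
\item[(d)] the limits of the listed martingales are martingales.
\end{enumerate}

\emph{Step 3: the limit comes from a play.} For a vector $\ell$ let
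$g_\ell(y,c)=\sup_u\ell\cdot f(y,u,c)$. By (A1) this function is bounded and
continuous. The inequality
$\ell\cdot(I^n_t-I^n_s)\le\int_s^tg_\ell(X^n_q,u_2^n(q))\,dq$ therefore passes to
the limit. Taking rational $\ell,s,t$ and using (C1), we get
\[
\frac{d\hat I_t}{dt}\in f(\hat X_t,U_1,u_2(t))\qquad dt\otimes dP\text{-a.e.}
\]
The derivative has a progressively measurable version. By the measurable
selection theorem \cite[Theorem III.22]{CV}, there is $\hat u_1\in\CA_1$ with
$d\hat I_t/dt=f(\hat X_t,\hat u_1(t),u_2(t))$ a.e. By (a) we can take
$\hat u_1=u_1$ up to $\rho$.

Put $\hat\sigma_t=\sigma(\hat X_t,\hat u_1(t),u_2(t))$. By (d), $\hat L$ is a
continuous martingale orthogonal to $W'$, with bracket
$\int_{t\wedge\rho}^t\hat\sigma_s\hat\sigma_s^*\,ds$. Let $\hat\sigma^\dagger$ be
the Moore--Penrose inverse, and set
\[
\hat B_t=B_{t\wedge\rho}+\int_{t\wedge\rho}^t\hat\sigma_s^\dagger\,d\hat L_s
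+\int_{t\wedge\rho}^t({\rm Id}-\hat\sigma_s^\dagger\hat\sigma_s)\,dW'_s .
\]
By L\'evy's theorem $\hat B$ is a Brownian motion. Moreover
$\hat L_t=\int_{t\wedge\rho}^t\hat\sigma_s\,d\hat B_s$, since the difference has
bracket zero. Thus $\hat X$ is the state process of
$\hat p=(\hat u_1,u_2,\hat B)$, and $\hat p$ agrees with $p$ up to $\rho$.

If $\sigma$ does not depend on the action of player 1, the limit of \eqref{mart2}
shows that $d\langle\hat L,W\rangle=\hat\sigma\,dt$ after $\rho$. Then
$\hat L_t-\int_{t\wedge\rho}^t\hat\sigma_s\,dW_s$ has bracket zero, and we take
$\hat B=B$ instead.

\emph{Step 4: safety.} Let $\hat\theta^*$ be the time $\theta^*$ of $\hat p$. By
(b), $\hat\theta^*\le\theta$. Hence
\[
\hat Z_{t\wedge\hat\theta^*}=Z_{t\wedge\rho\wedge\theta^*}+D_{t\wedge\hat\theta^*},
\]
and both terms on the right are supermartingales.
\end{proof}

Next we choose the answers consistently. For $u,u'\in\CA_2$ let
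\[
\rho(u,u')=\inf\Big\{t\ge0:\int_0^t{\rm dist}(u(s),u'(s))\,ds>0\Big\}.
\]
This is the largest stopping time up to which $u$ and $u'$ coincide a.e.

\begin{lemma}\label{zorn}
Assume {\rm(C1)}, and let $p^0=(u_1^0,u_2^0,B^0)$ be safe for player 1. There is a
strategy $\alpha$ with $p^\alpha[u_2^0]=p^0$, all of whose plays are safe for
player 1, and which stops at $\theta^*$. It can be taken strong if $B^0=W$ and
$\sigma$ does not depend on the action of player 1.
\end{lemma}

\begin{proof}
Consider the maps $u\mapsto p[u]$, defined on subsets $\mathcal D\subset\CA_2$
containing $u_2^0$, with the following properties:
\begin{itemize}
\item $p[u_2^0]=p^0$;
\item $p[u]$ has second control $u$ and is safe for player 1;
\item $p[u]$ and $p[u']$ agree up to $\rho(u,u')$.
\end{itemize}
In the strong case we also require $B=W$ in every play. The union of a chain of
such maps is again such a map, so Zorn's lemma gives a maximal one. Suppose that
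some $u\in\CA_2$ is not in its domain $\mathcal D$.

Let $\rho$ be the essential supremum of $\rho(u,u')$ over $u'\in\mathcal D$. There
is a sequence $u^n\in\mathcal D$ with $\rho=\sup_n\rho_n$, where
$\rho_n=\rho(u,u^n)$. Write $p[u^n]=(u_1^n,u^n,B^n)$. Put $s_0=0$ and
$s_n=\rho_1\vee\dots\vee\rho_n$. Note that $s_n=\rho_n$ whenever $s_n>s_{n-1}$.
Let $u_1=u_1^n$ on $(s_{n-1},s_n]$, and let $u_1$ be a fixed action elsewhere. Set
\[
B_t=\sum_{n\ge1}\big(B^n_{t\wedge s_n}-B^n_{t\wedge s_{n-1}}\big)+W_t-W_{t\wedge\rho}.
\]
The summands are orthogonal martingales, and $B$ is a Brownian motion by L\'evy's
theorem. It equals $W$ in the strong case. Let $p=(u_1,u,B)$.

We claim that $p$ agrees with $p[u']$ up to $\rho'=\rho(u,u')$, for every
$u'\in\mathcal D$. Since $\rho(u^n,u')\ge\rho_n\wedge\rho'$, the plays $p[u^n]$
and $p[u']$ agree up to $\rho_n\wedge\rho'$. So $p$ and $p[u']$ have the same
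controls and the same Brownian increments on $(s_{n-1},s_n]\cap(0,\rho']$. As
$\rho'\le\rho$ a.s., these sets cover $(0,\rho')$. This proves the claim.

Let $\bar Z$ and $\bar Z^n$ be the processes $Z^-_{\cdot\wedge\theta^*}$ of $p$
and $p[u^n]$. By the claim they coincide on $[0,\rho_n]$. Therefore
\[
\bar Z_{t\wedge s_k}=v^-(x)+\sum_{n=1}^k
\big(\bar Z^n_{t\wedge s_n}-\bar Z^n_{t\wedge s_{n-1}}\big).
\]
Each summand is a supermartingale. Letting $k\to\infty$ and using bounded
convergence, we see that $p$ is safe for player 1 up to $\rho$.

Lemma \ref{extend} now gives a safe play with second control $u$ that agrees with
$p$ up to $\rho$. By the claim, taking it as $p[u]$ extends the maximal map. This
contradiction shows that $\mathcal D=\CA_2$. Finally, $\theta^*$ is the first
entrance time of the state into a closed set, so it satisfies the requirement of
Definition \ref{strat}.
\end{proof}

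It remains to find a play that both players can accept.

\begin{lemma}\label{common}
Assume {\rm(C3)}. There is a play that is safe for both players. If $\sigma$ does
not depend on the actions, it can be taken with $B=W$.
\end{lemma}

\begin{proof}
Here $v^+=v^-$, and we write $v$ and $Z$ without signs. Let $h=h_n\to0$ and
$w=v_h^0$, and let $m$ be as in \eqref{selector}. Using small cubes as in the
proof of Theorem \ref{value}, choose a Borel map $c:\R^d\to U_2$ with
$\inf_uJ_h(y,u,c(y),w)\ge S_h^0w(y)-3h^2$. Let $p^n$ be driven by $W$, with
actions $m(y,c(y))$ and $c(y)$ on $(kh,(k+1)h]$, where $y=X^n_{kh}$. Then
\[
\big|E[N^n_{k+1}-N^n_k\mid\CF_{kh}]-e^{-\lambda kh}(S_h^0w-w)(X^n_{kh})\big|\le3h^2 .
\]
Let $\theta_n$ and $\tau_n$ be the first grid times at which $w(X^n)=\psi_1(X^n)$
and $w(X^n)=\psi_2(X^n)$ respectively. By \eqref{sign} and the argument of Step 1
of Lemma \ref{extend}, both
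\[
Z^n_{t\wedge\theta_n}-v(x)\qquad\text{and}\qquad v(x)-Z^n_{t\wedge\tau_n}
\]
are asymptotic supermartingales. Also \eqref{contact} holds, as does its analogue
for $\tau_n$ and $\psi_2$.

Carry out Step 2 of that proof with $\rho=0$ and $\zeta=(W,W')$, omitting the
variable $u_2^n$. Include in $Y^n$ both of the above processes and both
$t\wedge\theta_n$ and $t\wedge\tau_n$. Include \eqref{mart2} if $\sigma$ is
uncontrolled. In Step 3 use $g_\ell(y)=\sup_{u,c}\ell\cdot f(y,u,c)$. Condition
(C3) gives $d\hat I_t/dt\in f(\hat X_t,U_1,U_2)$ a.e., and we select the two
controls together. The Brownian motion is obtained as before.

In the resulting play, $\hat Z_{\cdot\wedge\theta}$ is a supermartingale and
$\hat Z_{\cdot\wedge\tau}$ is a submartingale, where the limiting stopping times
satisfy $\theta\ge\theta^*$ and $\tau\ge\tau^*$. So the play is safe for both
players.
\end{proof}

\begin{theorem}\label{main}
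Assume {\rm(A1)} and {\rm(A2)}, and let the game be played on $\mathfrak B^*$ from
any initial point $x\in\R^d$.
\begin{enumerate}
\item[(i)] Under {\rm(C1)}, player 1 has an optimal strategy that stops at
$\theta^*$. Under {\rm(C2)}, player 2 has an optimal strategy that stops at
$\tau^*$. A player's optimal strategy can be taken strong if $\sigma$ does not
depend on his own action.
\item[(ii)] Under {\rm(C1)--(C3)}, there is a saddle point with these stopping
rules. Its payoff is $v^-(x)=v^+(x)$. Both strategies can be taken strong if
$\sigma$ does not depend on the actions.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Every play is safe up to time $0$, so Lemma \ref{extend} provides a play that
is safe for player 1. Lemma \ref{zorn} extends it to a strategy. By
\eqref{verify} this strategy guarantees $v^-(x)$, which equals $V^-(x)$ by Theorem
\ref{value}. The assertion for player 2 is symmetric.

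(ii) Let $p^*$ be the play of Lemma \ref{common}. Apply Lemma \ref{zorn} and its
counterpart for player 2, both with $p^0=p^*$. The two strategies are optimal as
in (i), and $p^*$ is a common play. By Theorem \ref{value} and (C3),
$V^-(x)=V^+(x)$.
\end{proof}

We now apply the theorem under the hypotheses of \cite{GR}. Let the action sets
$E_1,E_2$ be compact metric spaces. Let $b,a,r$ be bounded and continuous, with
$b,r$ Lipschitz in $x$ uniformly in the actions. Let $a$ be symmetric,
non-negative definite and $C^2$ in $x$, with uniformly bounded second
derivatives. Assume (A2). We consider two relaxations.

With \emph{relaxed controls}, $U_i=\mathcal P(E_i)$ is the set of probability
measures on $E_i$, and $f(x,\mu_1,\mu_2)=\iint f(x,\cdot,\cdot)\,d\mu_1\,d\mu_2$.

With \emph{relaxed controls and a public signal}, the mixed actions may depend on
an instantaneous uniform signal $\xi\in[0,1]$ seen by both players. Thus $U_i$ is
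the space of measurable maps $\mu_i:[0,1]\to\mathcal P(E_i)$ with the $L^1$
metric, and the coefficients are $\int_0^1f(x,\mu_1(\xi),\mu_2(\xi))\,d\xi$.

In both cases $\sigma$ is the non-negative square root of the averaged matrix $a$.

\begin{corollary}\label{relaxed}
Under the hypotheses just stated, the following hold on $\mathfrak B^*$ for every
initial point.
\begin{enumerate}
\item[(i)] With relaxed controls, the game has a value and both players have
optimal strategies. There is a saddle point if
$f(x,e_1,e_2)=f_1(x,e_1)+f_2(x,e_2)$.
\item[(ii)] With relaxed controls and a public signal, the game has the same value
and always has a saddle point.
\end{enumerate}
The strategies can be taken strong if $a$ does not depend on the actions.
\end{corollary}

\begin{proof}
Averaging preserves the bound on the second derivatives of $a$. So $\sigma$ is
Lipschitz in $x$, uniformly in the actions \cite[Theorem 5.2.3]{SV}. The other
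parts of (A1) follow from the uniform continuity of $f$ on compact sets and that
of the matrix square root on bounded sets.

In (i) the sets in (C1) and (C2) are continuous affine images of compact convex
sets. So is the set in (C3) in the additive case. The minimax theorem gives
$H^+=H^-$.

In (ii) fix $x$ and $\mu_2$. By measurable selection, the set in (C1) consists of
the integrals of the measurable selections of
$\xi\mapsto f(x,\mathcal P(E_1),\mu_2(\xi))$. These selections form a bounded
closed convex subset of $L^2$, which is weakly compact. This proves (C1), and (C2)
is symmetric. The set in (C3) is the convex hull of the compact set
$f(x,E_1,E_2)$, as one sees by using step functions with Dirac values. Finally,
each player can secure the Hamiltonian of (i) by a mixed action that ignores
$\xi$. So both Hamiltonians equal that of (i). Now apply Theorems \ref{value} and
\ref{main}.
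\end{proof}

\begin{remark}
Step 3 of Lemma \ref{extend} follows the compactification method for one
controller \cite{ENJ}. In deterministic games, non-anticipating selections were
obtained from Zorn's lemma by Cardaliaguet and Plaskacz \cite{CP}. Two further
points arise in the stochastic game. Controls separate at random times, and every
answer must be found on a basis that already contains all the opponent's
controls.
\end{remark}

\section{A game without measurable saddle points}

We identify $\R^4$ with $\R\times\mathbb C\times\R$ and write $x=(s,y,z)$. Let
\[
U_1=\{u\in\mathbb C:|u|\le3\},\quad U_2=[-1,1]^2,\quad
\sigma=0,\quad\lambda=1,\quad\psi_1=1,\quad\psi_2=-1 .
\]
For $c=(c_1,c_2)\in U_2$, the dynamics and the running payoff are
\begin{equation}\label{example}
\begin{gathered}
\dot s=1,\qquad\dot y=u,\qquad
\dot z=\kappa(x)\big[{\rm Im}(\bar yu)-sc_1-c_2\,{\rm Im}\,y\big],\\
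r(x)=\kappa(x)\,\eta(s)\big[z^2+(|y|^2-s^2)^2\big].
\end{gathered}
\end{equation}
Here $\kappa:\R^4\to[0,1]$ is smooth, has compact support, and equals $1$ on
$\{|x|\le1000\}$. The function $\eta$ is smooth, positive on $(0,2)$ and zero
elsewhere. For initial points near $(-1,1,0)$, we have $\kappa=1$ along every
trajectory as long as $s\le2$.

The data are smooth, and $f$ is affine in the pair $(u,c)$. Hence (A1), (A2) and
(C1)--(C3) hold, and relaxing the controls produces no new trajectories.

Fix an initial point. A \emph{behaviour strategy} of player 1 is a family $(Q_c)$
of laws of a pair $(u,\theta)\in L^0(U_1)\times[0,\infty]$, indexed by the
deterministic controls $c\in L^0(U_2)$. We require only that the law of
$u|_{[0,t]}$ under $Q_c$ depend on $c$ through $c|_{[0,t]}$, for each $t$. We call
it \emph{Borel} if $c\mapsto Q_c$ is Borel. We call it \emph{optimal} if its
expected payoff against each $c$, with $\tau=\infty$, is at most $V^-(x)$. Every
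optimal strategy on any basis induces an optimal behaviour strategy.

\begin{theorem}\label{counter}
For the game \eqref{example} there is a non-empty open set of initial points $x$
at which $V^-(x)=V^+(x)=0$ on every basis, and at which the following hold.
\begin{enumerate}
\item[(i)] If player 1 has an optimal strategy on a basis, then
$L^2(\Omega,\CF_\infty,P)$ contains an orthonormal family with the cardinality of
the continuum. In particular there is no saddle point in a Brownian filtration,
or on any basis built on a Borel probability on a Polish space.
\item[(ii)] Player 1 has no optimal Borel behaviour strategy.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The value.} Let $x=(s_0,y_0,z_0)$ be close to $(-1,1,0)$. Since $r\ge0$ and
$\psi_1>0$, the choice $\tau=\infty$ shows that $V^-(x)\ge0$. In polar coordinates
$y=\varrho e^{i\phi}$ the last equation of motion reads
\begin{equation}\label{polar}
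\dot z=\varrho^2\dot\phi-sc_1-c_2\varrho\sin\phi .
\end{equation}
While $\varrho>0$, player 1 can prescribe $\varrho$ and $z$ as functions of $s$ and
solve \eqref{polar} for $\phi$. This does not anticipate $c$. The control needed
satisfies
\[
|u|^2\le\dot\varrho^{\,2}+\big(|\dot z|/\varrho+|s|/\varrho+1\big)^2 .
\]
For $s\in[s_0,-\frac12]$ let him move $(\varrho,z)$ linearly to $(\frac12,0)$. For
$s\in[-\frac12,0)$ let him keep $\varrho=|s|$ and $z=0$. Then $y=z=0$ at $s=0$. For
$s\in[0,\delta]$ let him use $u=1$, so that $y=s$ and $|z|\le\delta^2/2$. For
$s\in[\delta,2]$ let him keep $\varrho=s$ and $\dot z=0$. He never stops.

Where it is used, the bound on $|u|^2$ is close to $5$ if $x$ is close to
$(-1,1,0)$. So the controls are admissible. The payoff is at most $O(\delta^4)$,
whatever player 2 does. Hence $V^-(x)=0$, and $V^+(x)=0$ by Theorem \ref{value}.

\emph{What optimality forces.} Suppose a response has expected payoff at most $0$
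against a control $c$ and $\tau=\infty$. Then almost surely $\theta=\infty$, and
$|y|=s$ and $z=0$ for $0<s<2$. By \eqref{polar},
\[
\frac{d\phi}{d\log s}=c_1+c_2\sin\phi\qquad(0<s<2).
\]
For a constant $e\in U_2$, let $g_e$ be the time-one map of this flow on the unit
circle with $c=e$. Thus $g_0$ is the identity and $g_{-e}=g_e^{-1}$. For $k\ge0$ let
$t_k=\exp(-k)-s_0$ be the time at which $s=\exp(-k)$, and let $\Phi_k$ be the value
of $y/s$ at that time. If $c=e$ on $(t_{k+1},t_k]$, then
\begin{equation}\label{recursion}
|\Phi_k|=1,\qquad\Phi_k=g_e(\Phi_{k+1}).
\end{equation}
The controls of player 2 used below vanish outside the intervals $(t_{k+1},t_k]$.

\emph{Proof of} (i). Let $\xi_k$ be the sign of $W^1_{t_{k+1}}-W^1_{t_{k+2}}$. For
$\gamma\in[0,1]$ let player 2 use $c=(\gamma\xi_k,0)$ on $(t_{k+1},t_k]$. Let
$\Phi_k^\gamma$ come from the answer of an optimal strategy to this control. By
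\eqref{recursion},
\[
\Phi_k^\gamma=\exp(i\gamma\xi_k)\,\Phi_{k+1}^\gamma .
\]
The same identity with $k+1$ in place of $k$ shows that $\Phi_{k+1}^\gamma$ is
$\CF_{t_{k+2}}$-measurable, whereas $\xi_k$ is independent of $\CF_{t_{k+2}}$.
Therefore
\[
E\big[\Phi_0^\gamma\,\overline{\Phi_0^{\gamma'}}\big]
=\cos^k(\gamma-\gamma')\,E\big[\Phi_k^\gamma\,\overline{\Phi_k^{\gamma'}}\big]
\qquad\text{for all }k .
\]
For $\gamma\ne\gamma'$ the right-hand side tends to $0$. So
$(\Phi_0^\gamma)_{\gamma\in[0,1]}$ is orthonormal.

\emph{Proof of} (ii). Suppose that $(Q_c)$ is optimal and Borel. Let
$\Sigma=\{0,\pm(1,0),\pm(0,1)\}$. For $w=(w_k)_{k\ge0}\in\Sigma^\N$, let $c^w=w_k$
on $(t_{k+1},t_k]$, and let $\mu_n(w)$ be the law of $\Phi_n$ under $Q_{c^w}$. By
non-anticipation $\mu_n(w)$ depends only on $(w_k)_{k\ge n}$. By
\eqref{recursion},
\begin{equation}\label{push}
\mu_0(w)=(g_{w_0}\circ\dots\circ g_{w_n})_*\,\mu_{n+1}(w).
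\end{equation}

The map $\mu_0$ is Borel, so its restriction to some comeagre set
$G\subset\Sigma^\N$ is continuous \cite[Theorem 8.38]{Ke}. Let $G'$ be the set of
$w\in G$ that remain in $G$ after any change of one letter. It is comeagre,
because the maps that permute the letters in one coordinate form a countable
family of homeomorphisms.

Call $n$ a return of $w$ if $g_{w_0}\circ\dots\circ g_{w_{n-1}}$ is the identity and
$w_n=0$. Any finite word can be followed by its inverse and then by zeros. Hence
the sequences with infinitely many returns form a dense $G_\delta$ set. By Baire's
theorem we can fix such a sequence $w$ in $G'$.

Let $e\in\Sigma$. For a return $n$, let $w^{(n)}$ be $w$ with $w_n$ replaced by $e$.
By \eqref{push},
\[
\mu_0(w^{(n)})=(g_e)_*\,\mu_{n+1}(w)=(g_e)_*\,\mu_0(w).
\]
As $n\to\infty$ along the returns, $w^{(n)}\to w$ within $G$. By continuity,
$\mu_0(w)$ is invariant under $g_e$ for every $e\in\Sigma$.

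Now $g_{(1,0)}$ is the rotation by one radian, so $\mu_0(w)$ is the uniform
measure. But $g_{(0,1)}$ has derivative $\exp(1)$ at its fixed point $\phi=0$, so it
does not preserve the uniform measure. This is a contradiction.
\end{proof}

\begin{remark}
The recursion in part (i) is the discrete form of Tsirelson's equation
\cite{Ts}, which has no strong solution. Here the opponent can impose a continuum
of such equations, and their solutions are mutually orthogonal. Keisler and Sun
\cite{KS} showed that non-separable probability spaces are necessary in other
existence problems.
\end{remark}

\begin{remark}
Part (ii) uses only the Baire property of $\mu_0$, through a standard generic
continuity argument. If ZF is consistent, so is ZF with dependent choice and the
statement that every set of reals has the Baire property \cite{Sh}. Hence ZF with
dependent choice cannot prove that player 1 has an optimal strategy in
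\eqref{example}. Part (ii) does not exclude feedback rules whose closed loop
equation has several solutions. It excludes a Borel, non-anticipating choice of an
optimal law among them.
\end{remark}

\section{Conclusions}

Under (A1) and (A2), the values of a game of mixed type solve the variational
inequalities of \cite{GR} on every stochastic basis. Whether they are attained
depends on the basis. Under (C1)--(C3), the single basis $\mathfrak B^*$ carries an
exact saddle point for every game and every initial point, however degenerate the
diffusion. Each player stops when the value first meets his own obstacle, as in
the non-degenerate theory. The game \eqref{example} shows that $\mathfrak B^*$
cannot be replaced by a separable basis, and that the strategies cannot be
required to be Borel, even for smooth data that are affine in the controls.

Two questions are left open. We do not know whether the public signal in
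Corollary \ref{relaxed}(ii) can be dropped when the coefficients are not additive
in the actions. It is used only to obtain the common play. We also do not know
whether a player who controls the diffusion coefficient can always use a strong
optimal strategy on $\mathfrak B^*$ under (C1).

\begin{thebibliography}{99}

\bibitem{BS} Barles G and Souganidis P E, Convergence of approximation schemes for
fully nonlinear second order equations, \emph{Asymptotic Anal.} \textbf{4} (1991)
271--283

\bibitem{BY} Bayraktar E and Yao S, On zero-sum stochastic differential games,
arXiv:1112.5744

\bibitem{BF} Bensoussan A and Friedman A, Nonlinear variational inequalities and
differential games with stopping times, \emph{J. Funct. Anal.} \textbf{16} (1974)
305--352

\bibitem{BL} Buckdahn R and Li J, Probabilistic interpretation for systems of
Isaacs equations with two reflecting barriers, \emph{NoDEA} \textbf{16} (2009)
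381--420

\bibitem{CP} Cardaliaguet P and Plaskacz S, Invariant solutions of differential
games and Hamilton--Jacobi--Isaacs equations for time-measurable Hamiltonians,
\emph{SIAM J. Control Optim.} \textbf{38} (2000) 1501--1520

\bibitem{CV} Castaing C and Valadier M, \emph{Convex analysis and measurable
multifunctions}, Lecture Notes in Math. 580 (Springer) (1977)

\bibitem{CIL} Crandall M G, Ishii H and Lions P-L, User's guide to viscosity
solutions of second order partial differential equations, \emph{Bull. Amer. Math.
Soc.} \textbf{27} (1992) 1--67

\bibitem{ENJ} El Karoui N, Nguyen D H and Jeanblanc-Picqu\'e M, Compactification
methods in the control of degenerate diffusions: existence of an optimal control,
\emph{Stochastics} \textbf{20} (1987) 169--219

\bibitem{FK} Fajardo S and Keisler H J, Existence theorems in probability theory,
\emph{Adv. Math.} \textbf{120} (1996) 191--257

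\bibitem{FS} Fleming W H and Souganidis P E, On the existence of value functions
of two-player, zero-sum stochastic differential games, \emph{Indiana Univ. Math.
J.} \textbf{38} (1989) 293--314

\bibitem{GR} Ghosh M K and Mallikarjuna Rao K S, A probabilistic approach to
second order variational inequalities with bilateral constraints, \emph{Proc.
Indian Acad. Sci. (Math. Sci.)} \textbf{113} (2003) 431--442; arXiv:math/0406076

\bibitem{Ha} Hamad\`ene S, Mixed zero-sum stochastic differential game and
American game options, \emph{SIAM J. Control Optim.} \textbf{45} (2006) 496--518

\bibitem{HL} H\"ausler E and Luschgy H, \emph{Stable convergence and stable limit
theorems} (Springer) (2015)

\bibitem{HK} Hoover D N and Keisler H J, Adapted probability distributions,
\emph{Trans. Amer. Math. Soc.} \textbf{286} (1984) 159--201

\bibitem{Is} Ishii H, On uniqueness and existence of viscosity solutions of fully
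nonlinear second-order elliptic PDE's, \emph{Comm. Pure Appl. Math.} \textbf{42}
(1989) 15--45

\bibitem{Ke} Kechris A S, \emph{Classical descriptive set theory} (Springer) (1995)

\bibitem{KS} Keisler H J and Sun Y, Why saturated probability spaces are
necessary, \emph{Adv. Math.} \textbf{221} (2009) 1584--1607

\bibitem{Kr} Krylov N V, \emph{Controlled diffusion processes} (Springer) (1980)

\bibitem{NZ} Nutz M and Zhang J, Optimal stopping under adverse nonlinear
expectation and related games, \emph{Ann. Appl. Probab.} \textbf{25} (2015)
2503--2534

\bibitem{PTZ} Possama\"i D, Touzi N and Zhang J, Zero-sum path-dependent
stochastic differential games in weak formulation, \emph{Ann. Appl. Probab.}
\textbf{30} (2020) 1415--1457

\bibitem{Sh} Shelah S, Can you take Solovay's inaccessible away?, \emph{Israel J.
Math.} \textbf{48} (1984) 1--47

\bibitem{Si} S\^irbu M, Asymptotic Perron's method and simple Markov strategies in
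stochastic games and control, \emph{SIAM J. Control Optim.} \textbf{53} (2015)
1713--1733

\bibitem{SV} Stroock D W and Varadhan S R S, \emph{Multidimensional diffusion
processes} (Springer) (1979)

\bibitem{Sw} \'Swi\c{e}ch A, Another approach to the existence of value functions
of stochastic differential games, \emph{J. Math. Anal. Appl.} \textbf{204} (1996)
884--897

\bibitem{Ts} Tsirelson B S, An example of a stochastic differential equation
having no strong solution, \emph{Theory Probab. Appl.} \textbf{20} (1975) 416--418

\end{thebibliography}
\end{document}
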